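# Greedy Kriging of Gaussian Realizations: A Half-Exponential Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $f$-greedy algorithm interpolates a function by repeatedly adding a point at which the current error is largest. We apply it to the realizations of a Gaussian random variable in $C(T)$, with the true covariance as kernel, and ask which decay of the posterior variance forces it to converge. The critical decay is half-exponential. Let $h$ be the standard piecewise solution of $h(h(x))=\mathrm e^x$. If some sequence of observations has posterior variance $O(1/h(4n))$, then the algorithm almost surely reaches every tolerance. For the rate $1/h(n/20)$, and hence for every polynomial rate, its error can tend to infinity with probability arbitrarily close to one. For Hölder continuous realizations and posterior variance $O(n^{-\alpha})$ with $\alpha>1$, the exact worst-case rate is $n^{(1-\alpha)/2}$. On an interval, the critical Hölder exponent is $1/2$.

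## 1 Introduction

Kriging is used both to predict a random field and to compress a known field to a few of its values. For observations fixed in advance, its error is well understood. The decay of the posterior variance is known for many kernels [3, 4], and it controls the error of the realizations. Wang, Tuo and Wu [2] showed this for stationary processes, and Winkle, Steinwart and Haasdonk [1] for arbitrary Gaussian random variables. By [1], a posterior variance of order $n^{-\alpha}$ with $\alpha>1$ gives an error of order $n^{(1-\alpha)/2}$.

In compression, the points are chosen after looking at the field. A standard rule is the $f$-greedy algorithm [5], which adds a point of largest error. For targets in the reproducing kernel Hilbert space (RKHS), this rule gains a factor $n^{-1/2}$ over the worst-case rate of fixed points [6, 7, 8].

In this paper we ask whether the posterior variance still controls the error of a realization when the points are chosen by $f$-greedy. To our knowledge, this has not been asked before. We show that no polynomial rate suffices, although the kernel is correct and the data are exact. Every rate $\exp(-n^\beta)$ with $\beta>0$ does suffice. We locate the threshold between these two scales up to a constant factor in $n$. Under an additional Hölder condition, we prove that the rate of [1] holds for $f$-greedy and cannot be improved.

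The existing theories do not cover this question. An infinite-dimensional Gaussian random variable almost surely lies outside its RKHS, which excludes [6, 7, 8]. Estimates for rougher targets are available for Sobolev kernels and quasi-uniform points [9], and quasi-uniformity can be enforced by modifying the greedy rule [10]. The results of [1, 2] use that the interpolant is a conditional expectation. This fails for $f$-greedy, because the location of a maximum carries information about the whole realization.

Our upper bounds rest on an escaping-the-native-space estimate for $f$-greedy that holds for every kernel (Lemma 5.1). It combines the mean inequality of [6, Lemma 6] with the growth bound $2^n$ known from partial pivoting [11] and empirical interpolation [12]. For the lower bounds, we construct a process on which the algorithm produces exponential growth by itself, again and again.

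Section 2 fixes notation, Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5, with two elementary lemmas deferred to the appendix.

## 2 Preliminaries

Let $(\Omega,\mathcal A,\mu)$ be a probability space, $T$ a compact metric space, and $X:\Omega\to C(T)$ a centered Gaussian random variable. Let $k(t,t'):=\mathbb E X_tX_{t'}$, and let $H\subseteq C(T)$ be the RKHS of $k$. The closure $\overline H$ of $H$ in $C(T)$ is the support of $X$. For this and other standard facts on Gaussian measures, see [14]. Constants $C,c>0$ may change from line to line and never depend on $n$. In upper bounds they do not depend on the confidence parameter $\tau$ either.

### Posterior Variance

For $(e_j')\subset C(T)'$ we write $X^{(n)}:=\mathbb E(X\mid e_1'(X),\dots,e_n'(X))$ and $X^{(0)}:=0$. We work under the hypothesis of [1].

**Assumption D.** The sequence $(c_n)_{n\ge0}$ is positive and decreasing, and there is a sequence $(e_j')\subset C(T)'$ with
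$$\sigma_n^2:=\|\operatorname{cov}(X)-\operatorname{cov}(X^{(n)})\|_{C(T)'\to C(T)}\le c_n\qquad\text{for all }n\ge0 .$$

Let $W_n\subseteq H$ be spanned by the representers of $e_1',\dots,e_n'$. Then $X^{(n)}$ is a standard Gaussian vector in $W_n$, and by [1, Equation (2)],
$$\sigma_n^2=\sup_{t\in T}\operatorname{Var}(X_t-X_t^{(n)})=\sup_{t\in T}\operatorname{dist}_H(k(\cdot,t),W_n)^2. \tag{1}$$

We recall [1, Theorem 3.1]. Suppose that $(c_j)$ is summable, that $(a_j)$ is positive and increasing with $a_jc_j\to0$, and that both series below converge. Then for $\tau\ge1$, with probability at least $1-\mathrm e^{-\tau}$,
$$\|X-X^{(N)}\|_\infty^2\le5\tau\sum_{j>N}a_j(c_{j-1}-c_j)\sum_{j>N}\frac1{a_j}. \tag{2}$$
By [15, Lemma 1], a $\chi^2$-variable $Q$ with at most $N$ degrees of freedom satisfies
$$\mu(Q>2N+3\tau)\le\mathrm e^{-\tau}. \tag{3}$$

### The $f$-Greedy Algorithm

For finite $S\subseteq T$ and $f\in\overline H$, let $I_Sf$ be the unique function in $\operatorname{span}\{k(\cdot,t):t\in S\}$ that agrees with $f$ on $S$. It exists even if the kernel matrix is singular, since $\overline H|_S=H|_S$. On $H$, the map $I_S$ is an orthogonal projection. For deterministic $S$, we have $I_SX=\mathbb E(X\mid X|_S)$.

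The $f$-greedy algorithm starts with $S_0:=\emptyset$ and sets
$$r_n:=f-I_{S_n}f,\qquad t_{n+1}\in\operatorname*{arg\,max}_{t\in T}|r_n(t)|,\qquad S_{n+1}:=S_n\cup\{t_{n+1}\}.$$
As in [6], we measure its error by
$$\mathcal E_n(f):=\min_{0\le j<n}\|r_j\|_\infty .$$
Thus $\mathcal E_n(f)\to0$ means that the algorithm terminates for every positive tolerance. We apply it to $f=X(\omega)$. A statement holds "with probability at least $p$" if it holds for every choice of maximizers on an event of probability at least $p$.

### A Half-Exponential Function

Functional square roots of the exponential are classical [17]. We use the well-known piecewise one,
$$h(x):=\begin{cases}x+\tfrac12,&0\le x\le\tfrac12,\\ \mathrm e^{x-1/2},&\tfrac12\le x\le1,\\ \exp(h(\ln x)),&x>1.\end{cases}$$
It satisfies $h(h(x))=\mathrm e^x$. It grows faster than $\exp((\ln x)^p)$ and more slowly than $\exp(x^\beta)$ for all $p,\beta>0$, see Lemma A.1.

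## 3 Main Results

Our main result identifies the decay of the posterior variance that guarantees convergence.

**Theorem 3.1.**

*(i) If Assumption D holds with $c_n=C/h(4n)$, then almost surely $n^p\,\mathcal E_n(X)\to0$ for every $p>0$.*

*(ii) For every $\tau>0$ there is a centered Gaussian random variable $X$ in $C([0,1])$ that satisfies Assumption D with $c_n=1/h(n/20)$ and for which, with probability at least $1-\mathrm e^{-\tau}$,*
$$n^{-p}\|r_n\|_\infty\to\infty\qquad\text{for every }p>0 .$$

Part (i) follows from a concentration inequality for general rates. We write $\bar c_n:=(c_0c_1\cdots c_{n-1})^{1/n}$.

**Theorem 3.2.** *Let Assumption D hold with $\sum_j\sqrt{c_j}<\infty$. Then for all $n,N\ge1$ and $\tau\ge1$, with probability at least $1-2\mathrm e^{-\tau}$,*
$$\mathcal E_n(X)\le\sqrt{5\tau}\,\Big(\sqrt{N\bar c_n}+2^n\sum_{j\ge N}\sqrt{c_j}\Big).$$

This bound indicates where the threshold comes from. For $c_n=1/F(n)$, the first term roughly requires $N\ll F(n)$, and the second requires $F(N)\gg4^n$. So $F\circ F$ has to grow exponentially.

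For exponentially decaying posterior variance, we obtain the following rate.

**Corollary 3.3.** *Let Assumption D hold with $c_n=C_1\exp(-C_2n^{1/\alpha})$ and $\alpha\ge1$. Then for $n\geq1$ and $\tau\ge1$, with probability at least $1-2\mathrm e^{-\tau}$,*
$$\mathcal E_n(X)\le C\sqrt\tau\,n^{\alpha/2}\exp\Big(-\frac{\alpha C_2}{2(\alpha+1)}\,n^{1/\alpha}\Big).$$

Polynomial rates become useful if $T=[0,1]^d$ and there are $L>0$ and $\gamma\in(0,1]$ with
$$\mathbb E(X_t-X_{t'})^2\le L^2|t-t'|^{2\gamma}\qquad\text{for all }t,t'\in T. \tag{4}$$

**Theorem 3.4.** *Let $\alpha>0$ and $\tau\ge1$.*

*(i) Suppose that (4) holds and that Assumption D holds with $c_n=C(n+1)^{-\alpha}$. Then for every $n\ge1$, with probability at least $1-2\mathrm e^{-\tau}$,*
$$\mathcal E_n(X)\le C\sqrt\tau\,n^{(1-\alpha)/2}.$$

*(ii) There is a centered Gaussian random variable in $C([0,1])$ that satisfies (4) for every $\gamma<\min\{1,\alpha/2\}$ and Assumption D with $c_n=(n+1)^{-\alpha}$, and for which, with probability at least $1-\mathrm e^{-\tau}$,*
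$$\|r_n\|_\infty\ge c\,(n+1)^{(1-\alpha)/2}\qquad\text{for all }n\ge0 .$$

On an interval, this gives a threshold in terms of path regularity alone.

**Corollary 3.5.** *Let $T=[0,1]$. If the realizations of $X$ are Hölder continuous of order $\nu>1/2$, then $\mathcal E_n(X)\to0$ almost surely. For every $\nu<1/2$ there are Gaussian random variables with $\nu$-Hölder realizations for which $\|r_n\|_\infty\to\infty$ with probability arbitrarily close to one.*

A nugget removes the divergence. Let $r_n^\varepsilon$ be the residuals of the algorithm in which $\varepsilon^2$ is added to the diagonal of the kernel matrix and points may be repeated. The next bound uses the marginal likelihood argument from online learning [16].

**Proposition 3.6.** *For every $X$, every $f\in\overline H$, and all $\varepsilon>0$ and $n\ge1$,*
$$\min_{0\le j<n}\|r_j^\varepsilon\|_\infty\le\varepsilon\,\mu(\|X-f\|_\infty\le\varepsilon)^{-1/n}.$$
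*In particular, the error falls below $2\varepsilon$ after finitely many steps.*

**Remark 3.7.** Under the hypotheses of Theorem 3.4(i), Dudley's entropy bound gives $\mathbb E\|X-X^{(n)}\|_\infty=O(n^{-\alpha/2}\sqrt{\ln n})$, as in [2]. Hence $f$-greedy can lose a factor of almost $\sqrt n$ against fixed observations, whereas it gains $\sqrt n$ inside the RKHS.

By Theorem 3.1, the critical constant $a$ in the rate $1/h(an)$ lies in $[1/20,4]$. We do not determine it, and we do not settle the case $\nu=1/2$. The kernels in our lower bounds are neither stationary nor strictly positive definite.

## 4 Examples

### 4.1 Sobolev Covariance

Let $k$ be the Matérn kernel whose RKHS is $H^s([0,1]^d)$, with $s>d$. Condition (4) follows from the Sobolev embedding. Assumption D holds with $c_n=C(n+1)^{1-2s/d}$ by [3]. Theorem 3.4 gives
$$\mathcal E_n(X)\le C\sqrt\tau\,n^{1-s/d}$$
with probability at least $1-2\mathrm e^{-\tau}$. This is the rate obtained in [1, Section 4.1] for fixed points. We do not claim that it is sharp for this particular kernel.

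### 4.2 Gaussian Covariance

For $k(t,t')=\exp(-|t-t'|^2)$ on $[0,1]^d$, Assumption D holds with $c_n=C_1\exp(-C_2n^{1/d})$, again by [3]. Corollary 3.3 gives
$$\mathcal E_n(X)\le C\sqrt\tau\,n^{d/2}\exp\Big(-\frac{dC_2}{2(d+1)}\,n^{1/d}\Big)$$
with probability at least $1-2\mathrm e^{-\tau}$. Thus the exponential convergence known for targets in $H$ extends to the realizations, without any stabilization of the algorithm.

### 4.3 Intermediate Rates

Let $c_n=C\exp(-(\ln(n+1))^p)$ with $p>1$. By [1], the error $\|X-X^{(n)}\|_\infty$ decays faster than every power of $n$. By Lemma A.1, the random variable of Theorem 3.1(ii) satisfies Assumption D with these $c_n$ for every $p$. Nevertheless, with high probability its $f$-greedy error grows faster than every power of $n$.

## 5 Proofs of main results

We first prove two deterministic estimates. We then construct a family of Gaussian random variables on which the run of the algorithm can be followed step by step. The results of Section 3 are derived at the end.

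### Escaping the Native Space

Let
$$\Delta_n:=\sup_{t_1,\dots,t_n\in T}\big(\det(k(t_i,t_j))_{i,j\le n}\big)^{1/(2n)}.$$
For $u=f$, the following lemma is essentially [6, Lemma 6].

**Lemma 5.1.** *Let $f\in\overline H$ have $f$-greedy points $t_1,\dots,t_n$. Then for every $u\in H$,*
$$\mathcal E_n(f)\le2^n\max_{i\le n}|f(t_i)-u(t_i)|+\frac{\Delta_n}{\sqrt n}\,\|u\|_H .$$

*Proof.* Put $\delta:=\mathcal E_n(f)$ and $\epsilon:=\max_{i\le n}|f(t_i)-u(t_i)|$. We may assume $\delta>2^n\epsilon$.

The function $r_{j-1}\in\overline H$ vanishes on $S_{j-1}$ but not at $t_j$. Hence $k(\cdot,t_1),\dots,k(\cdot,t_n)$ are linearly independent. Let $v_1,\dots,v_n$ be their Gram–Schmidt orthonormalization, and let $p_j:=v_j(t_j)>0$. Then $p_1\cdots p_n\le\Delta_n^n$. The difference $r_{j-1}-r_j$ lies in $\operatorname{span}\{v_1,\dots,v_j\}$ and vanishes on $S_{j-1}$, so it equals $\xi_jv_j$ for some $\xi_j\in\mathbb R$. Evaluation at $t_j$ gives
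$$|\xi_j|\,p_j=\|r_{j-1}\|_\infty\ge\delta .$$

We now expand $f-u$ in the normalized residuals $q_j:=r_{j-1}/r_{j-1}(t_j)$. They satisfy $q_j(t_i)=0$ for $i<j$ and $q_j(t_j)=1$. The greedy rule gives $\|q_j\|_\infty=1$. Forward substitution therefore yields numbers $b_j$ with
$$f-u=\sum_{j\le n}b_jq_j\ \text{ on }S_n,\qquad |b_j|\le\epsilon+\sum_{i<j}|b_i| .$$
It follows that $\sum_{j\le n}|b_j|\le2^n\epsilon$.

On $S_n$ we have $r_{j-1}=r_{j-1}-r_n=\sum_{i=j}^n\xi_iv_i$. Consequently,
$$I_{S_n}(f-u)=\sum_{i\le n}\gamma_i\xi_iv_i,\qquad\gamma_i:=\sum_{j\le i}\frac{b_j}{r_{j-1}(t_j)},\qquad|\gamma_i|\le\frac{2^n\epsilon}{\delta}.$$
Since $I_{S_n}f=\sum_{i\le n}\xi_iv_i$, we obtain
$$\|u\|_H^2\ge\|I_{S_n}u\|_H^2=\sum_{i\le n}(1-\gamma_i)^2\xi_i^2\ge(\delta-2^n\epsilon)^2\sum_{i\le n}p_i^{-2}\ge(\delta-2^n\epsilon)^2\,\frac n{\Delta_n^2}.$$
The last step is the inequality of arithmetic and geometric means. ∎

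The next lemma is a variant of the determinant estimates for greedy algorithms in [13].

**Lemma 5.2.** *Under Assumption D we have $\Delta_n^2\le n\bar c_n$. If $c_j=C(j+1)^{-\alpha}$, then $\Delta_n^2\le(2\mathrm e)^{\alpha+1}Cn^{-\alpha}$.*

*Proof.* By (1), an $n\times n$ kernel matrix is the sum of two positive semidefinite matrices, one of rank at most $j$ and one of trace at most $nc_j$. By Weyl's inequality, its $i$-th largest eigenvalue is at most $nc_j/(i-j)$ for $j<i$. The choice $j=i-1$ proves the first claim. For the second, $j=\lfloor i/2\rfloor$ gives the bound $Cn(2/i)^{\alpha+1}$, and we use $n!\ge(n/\mathrm e)^n$. ∎

### Construction of the Counterexamples

We first describe the mechanism. The process consists of blocks. When the algorithm enters a block, one coordinate has a tiny nominal posterior variance but a large actual error. The interpolant treats this coordinate as known, so the error persists and leads the algorithm along a prescribed chain of points. Early in the chain, the algorithm chooses among many nearly identical points and takes those best aligned with the realization. The rest of the chain magnifies this bias exponentially, and the last point passes it on to the next block.

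**Parameters.** Let $n_m:=2^m$ and $\rho:=3/2$. The construction depends on nondecreasing integers $N_m\ge n_m$ and on numbers $s_m\in(0,1]$ with
$$\limsup_{m\to\infty}s_{m+1}/s_m<1,\qquad\ln(N_m/s_m)=o(n_m). \tag{5}$$
We set
$$M_m:=\sqrt{2N_m/\pi},\qquad\kappa_m:=\frac1{100\sqrt{n_m}},\qquad\theta_m:=\kappa_m\sqrt{n_{m-1}}\,M_{m-1}=\frac{\sqrt{N_{m-1}}}{100\sqrt\pi},$$
$$\eta_m:=\frac{\theta_m}{10\,n_mM_m},\qquad\lambda_m:=\frac{\theta_m}{10\,\theta_{m+1}} .$$
Then
$$\lambda_m\le\tfrac1{10},\qquad\eta_m\sqrt{n_m}=\lambda_m\kappa_{m+1}\le\tfrac1{10}\kappa_m. \tag{6}$$
We take $m_0\ge2$ so large that for all $m\ge m_0$,
$$(m+1)s_{m+1}\le ms_m,\qquad m\le10^{-4}\theta_m,\qquad2\rho^{-n_m}n_mN_m\le10^{-3}s_m. \tag{7}$$

**Blocks.** The *cube* of $\mathbb R^N$ is the set of unit vectors $\{\pm N^{-1/2}\}^N$. For $m\ge m_0$, let $\mathcal H_m$ be the orthogonal sum of $n_m$ copies of $\mathbb R^{N_m}$ and of the span of orthonormal vectors $\phi_m,e_{m,1},\dots,e_{m,3n_m}$. For $j\le n_m$, let $Z_{m,j}$ be the cube of the $j$-th copy. For $n_m<j\le3n_m$, let $Z_{m,j}:=\{0\}$. Let $\mathcal H_{m_0-1}:=\mathbb R^{N_*}$, where $N_*:=n_{m_0-1}N_{m_0-1}$, and let $Z_*$ be its cube. Let $\mathcal H$ be the algebraic orthogonal sum of all these spaces. The notation $\mathcal H_{\le m}$ and $\mathcal H_{>m}$ refers to partial sums.

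Within a block we drop the index $m$. Put $u_0:=0$ and $u_j:=e_j+\phi$. For $m\geq m_0$, *block $m$* consists of the *nodes*
$$x_{j,z}:=s\big(u_j-\rho u_{j-1}+\eta\rho^{\,j-3n}z\big)\qquad(1\le j\le3n,\ z\in Z_j),$$
$$y:=\frac s2\,\phi,\qquad y':=\frac s4\,(e_{3n}+\lambda\phi_{m+1}).$$
Its $3n+2$ *groups* are the sets $\{x_{j,z}:z\in Z_j\}$, $\{y\}$ and $\{y'\}$. Each group has diameter at most $2s\rho^{-2n}$. The *initial block* has index $m_0-1$ and consists of the single group
$$\tfrac1{20}\,s_{m_0}(\phi_{m_0}+\kappa_{m_0}z),\qquad z\in Z_* .$$

**The process.** We define a continuous path $\Phi:[0,1]\to\mathcal H$. If block $m$ has $G$ groups, divide $T_m:=[\frac1{m+1},\frac1m]$ into $2G+1$ equal intervals. On the $2i$-th interval, $\Phi$ runs piecewise linearly through the nodes of the $i$-th group at equally spaced times. It is constant there if the group has one node. On the other intervals $\Phi$ is affine. It vanishes at the endpoints of $T_m$ and outside $\bigcup_mT_m$.

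Let $g$ be the random linear functional on $\mathcal H$ whose values on the basis vectors are independent standard normal variables. We set
$$X_t:=g(\Phi(t)).$$
For a finite-dimensional $V\subset\mathcal H$ with orthogonal projection $P_V$, put $R_V(x):=g(x-P_Vx)$. Since $k(t,t')=\langle\Phi(t),\Phi(t')\rangle$, every realization and every finite $S$ satisfy
$$(X-I_SX)(t)=R_V(\Phi(t)),\qquad V=\operatorname{span}\Phi(S).$$
We call $R_V(x)$ the residual of $x$. It vanishes on $V$ and equals $g(x)$ for $x\perp V$.

**The good event.** Let $\mathcal G$ be the event that no coordinate of $g$ vanishes, that $\kappa_{m_0}\max_{Z_*}g\in[0.99,1.01]\,\theta_{m_0}$, and that for all $m\ge m_0$:

* (G1) $|g(\phi_m)|\le m$ and $|g(e_{m,j})|\le m$ for all $j$;
* (G2) $\max_{Z_{m,j}}g\in[0.99,1.01]\,M_m$ for all $j\le n_m$;
* (G3) the restriction of $g$ to $\mathcal H_{\le m}$ has norm at most $n_mN_m$.

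By (G1), (G2) and (7), every node $x$ of a block $m\ge m_0$ satisfies
$$|g(x)|\le6ms_m. \tag{8}$$

**Lemma 5.3.** *We have $\mu(\mathcal G)\to1$ as $m_0\to\infty$. Moreover, $X$ is a centered Gaussian random variable in $C([0,1])$. There is a sequence of functionals such that $\sigma_n^2\le36\varepsilon$ whenever $0<\varepsilon\le1$ and*
$$n\ge\Lambda(\varepsilon):=N_*+1+\sum_{m\geq m_0:\ s_m^2\ge\varepsilon}(3n_m+1)+\sum_{m\geq m_0:\ \rho^{-4n_m}\ge\varepsilon}n_mN_m .$$

*Proof.* The maximum of $g$ on the cube of $\mathbb R^N$ has mean $\sqrt{2N/\pi}$ and is a $1$-Lipschitz function of the coordinates. By Gaussian concentration, (G1) and (G2) fail at level $m$ with probabilities at most $8n_m\mathrm e^{-m^2/2}$ and $2n_m\mathrm e^{-cN_m}$. Likewise, the condition on $Z_*$ fails with probability at most $2\mathrm e^{-cN_*}$. Since $\dim\mathcal H_{\le m}\le5n_mN_m$, Markov's inequality shows that (G3) fails with probability at most $5/(n_mN_m)$. These bounds are summable, which proves the first claim.

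By the Borel–Cantelli lemma, (8) holds almost surely for all large $m$. So $X$ is almost surely the uniform limit of the finite-dimensional Gaussian random variables $X\mathbf 1_{[1/m,1]}$ in $C([0,1])$. This proves the second claim.

Every basis vector $b$ is a finite linear combination of nodes. Indeed, $y$ gives $\phi$, differences within the groups give the spaces spanned by the cubes, and the $u_j$ then follow recursively. Hence $g(b)=e'(X)$ for a finite combination $e'$ of point evaluations.

Assign the weight $s_m^2$ to the $e_{m,j}$ and to $\phi_{m+1}$. Assign the weight $\rho^{-4n_m}$ to the basis vectors of the copies of $\mathbb R^{N_m}$ in $\mathcal H_m$, and the weight $1$ to the remaining $N_*+1$ basis vectors. Exactly $\Lambda(\varepsilon)$ basis vectors have weight at least $\varepsilon$. We order the functionals by decreasing weight.

Each node is a sum of at most four terms, each of which lies in the span of the basis vectors of a single weight $\omega$ and has norm at most $\frac32\sqrt\omega$. For $n\ge\Lambda(\varepsilon)$, each node is therefore within $6\sqrt\varepsilon$ of the span of the first $n$ basis vectors. By convexity the same holds for each $\Phi(t)$, and (1) gives the claim. ∎

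**Lemma 5.4.** *On $\mathcal G$ we have $\|r_0\|_\infty\ge s_{m_0}\theta_{m_0}/50$. The steps after the first one split into consecutive finite stages $m=m_0,m_0+1,\dots$ with the following properties.*

*(a) Before every step of stage $m$, the error is at least $s_m\theta_m/50$.*

*(b) Stage $m$ consists of $3n_m+2$ steps in block $m$ and possibly some extra steps in earlier blocks.*

*(c) If $s_m\theta_m\ge1$ for all $m\ge m_0$, then there are at most $N_*+1$ extra steps in total.*

*Proof.* We say that $\Phi(t)$ is selected when $t$ is, and we let $V$ be the span of the selected vectors.

*Step 1: Retired blocks.* Once the node $y$ of block $i+1$ has been selected, we call the blocks up to $i$ *retired*. These blocks lie in $\mathcal H_{\le i}\oplus\mathbb R\phi_{i+1}$, the later blocks lie in $\mathcal H_{>i}$, and $\phi_{i+1}\in V$. Therefore
$$V=V'\oplus V'',\qquad V'\subseteq\mathcal H_{\le i},\quad V''\subseteq\mathcal H_{>i}, \tag{9}$$
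where $V''$ is spanned by the vectors selected in the later blocks.

A selection in a retired block thus has no effect, then or later, on the residuals in the blocks that are not retired. These selections are the extra steps, and we omit them from $V$ in Steps 2–5. Each selection with nonzero residual enlarges $V$, so each block admits only finitely many extra steps.

In each situation below, one node has strictly the largest absolute residual among all nodes that are not retired. Since $\Phi$ is piecewise linear, this node is the next selection apart from extra steps. We prove by induction that the algorithm reaches the following state for every $m\ge m_0$.

> $(J_m)$ The selected vectors are exactly one node from each group of the blocks before $m$. Their span $V_0$ satisfies $\operatorname{dist}(\phi_m,V_0)\le\kappa_m$ and $0.9\,\theta_m\le|R_{V_0}(\phi_m)|\le1.1\,\theta_m$.

Stage $m$ is the passage from $(J_m)$ to $(J_{m+1})$.

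*Step 2: The first selection.* Let $m=m_0$. The function $|g(\phi+\kappa z)|$ has a unique maximizer $z_*\in Z_*$. It satisfies $\kappa|g(z_*)|\in[0.99,1.01]\,\theta$, and its node has absolute residual at least $0.99\,s\theta/20$. By (7) and (8), the absolute residuals in all other blocks are at most $10^{-3}s\theta$. So this node is selected, and $V_0=\mathbb R(\phi+\kappa z_*)$.

Lemma A.2, with base space $\{0\}$ and $p=1$, gives $|R_{V_0}(\kappa z_*)-g(\kappa z_*)|\le10^{-3}\theta$. Since $R_{V_0}(\phi)=-R_{V_0}(\kappa z_*)$, state $(J_{m_0})$ holds.

*Step 3: Negligible nodes.* Assume $(J_m)$. As long as $V\subseteq\mathcal H_{\le m}$, two kinds of nodes have absolute residual at most $10^{-3}s_m\theta_m$.

* Nodes of later blocks are orthogonal to $V$, so (7) and (8) apply.
* Consider a node of block $m-1$ or $m$, other than the initial block, whose group contains a selected node. Its distance from $V$ is at most $2\rho^{-n_m}$, so (G3) and (7) apply.

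*Step 4: The chain.* Replacing $g$ by $-g$ changes neither $\mathcal G$ nor the selections. We may therefore assume $\vartheta:=R_{V_0}(\phi)>0$. Let $z_j$ be the unique maximizer of $g$ on $Z_j$, and put
$$w_0:=0,\qquad w_j:=\eta\rho^{\,j-3n}(z_1+\dots+z_j),\qquad w:=w_{3n}.$$
By (6) and (G2),
$$\|w_j\|\le\kappa/10,\qquad0\le g(w_j)\le0.101\,\theta,\qquad g(w)\ge0.099\,\theta. \tag{10}$$
We have $x_{j,z_j}=s\big((u_j+w_j)-\rho(u_{j-1}+w_{j-1})\big)$. If $x_{1,z_1},\dots,x_{j,z_j}$ have been selected, where $0\le j\le3n$, the current space is therefore
$$V_j=V_0+\operatorname{span}\{e_i+\phi+w_i:i\le j\}.$$

Write $R_j:=R_{V_j}$. We apply Lemma A.2 with base space $V_0$, with $b_i=\phi+w_i$, and with $x\in\{\phi,w_j\}$. The vectors $e_i$ and $w_i$ are orthogonal to $V_0$. Hence $|R_0(e_i+b_i)|\le1.3\,\theta$, $\operatorname{dist}(b_i,V_0)\le1.1\,\kappa$ and $\operatorname{dist}(x,V_0)\le\kappa$. The lemma gives
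$$|R_j(x)-R_0(x)|\le3n\cdot1.3\,\theta\cdot1.1\,\kappa^2\le10^{-3}\theta .$$
We have $u_j+w_j\in V_j$, and $e_i\perp V_j$ for $i>j$. It follows that
$$|R_j(\phi)-\vartheta|\le0.001\,\theta,\qquad|R_j(u_j)|\le0.102\,\theta,\qquad|R_j(u_i)-\vartheta|\le0.002\,\theta\quad(i>j).$$
For $i>j$ and $z\in Z_i$, we also have $R_j(z)=g(z)$ and $\eta\rho^{\,i-3n}|g(z)|\le0.001\,\theta$. Using $\vartheta\in[0.9,1.1]\,\theta$ and $e_{3n}=u_{3n}-\phi$, we obtain:

| Node | Residual in units of $s\theta$ |
|---|---|
| $x_{j+1,z}$, if $j<3n$ | at least $0.74$ |
| $x_{i,z}$ with $i\ge j+2$ | at most $0.56$ in absolute value |
| $y$ | between $0.44$ and $0.56$ |
| $y'$ | at most $0.31$ in absolute value |

For $m=m_0$ we must also check the initial block. Let $z\in Z_*$ and $\beta:=\langle z,z_*\rangle\in[-1,1]$. Then
$$\phi+\kappa z=\beta(\phi+\kappa z_*)+(1-\beta)\phi+\kappa(z-\beta z_*).$$
The first term lies in $V_j$ and the last is orthogonal to $V_j$. The corresponding node thus has absolute residual at most $(2\cdot1.101+2.02)\,s\theta/20<0.22\,s\theta$.

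All other nodes are retired or negligible. For $j<3n$, the largest residual therefore occurs among the $x_{j+1,z}$. These residuals are positive and increase strictly with $g(z)$, so $x_{j+1,z_{j+1}}$ is selected. For $j=3n$, the node $y$ is selected.

*Step 5: The next block.* All earlier blocks are now retired. By (9), the residuals in the remaining blocks are given by $R_U$, where
$$U:=\mathbb R\phi+\operatorname{span}\{e_i+w_i:i\le3n\}.$$
Lemma A.2, with base space $\mathbb R\phi$ and $b_i=w_i$, gives $|R_U(w)-g(w)|\le10^{-3}\theta$. Since $R_U(e_{3n})=-R_U(w)$, (10) yields
$$|R_U(y')|\ge\frac s4\big(0.098\,\theta-\lambda(m+1)\big)\ge\frac{s\theta}{50}.$$
Every other node is retired or negligible, so $y'$ is selected. This replaces $U$ by $U':=U+\mathbb R(\phi_{m+1}-w/\lambda)$.

By (6) and (10), we have $\|w/\lambda\|=\kappa_{m+1}$ and $g(w/\lambda)\in[0.99,1.01]\,\theta_{m+1}$. We apply Lemma A.2 once more, now with the additional pair $e_{3n+1}:=\phi_{m+1}$ and $b_{3n+1}:=-w/\lambda$. It gives
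$$|R_{U'}(w/\lambda)-g(w/\lambda)|\le4n\cdot1.3\,\theta_{m+1}\,\kappa^2\le10^{-3}\theta_{m+1}.$$
Since $\phi_{m+1}-w/\lambda\in U'$, state $(J_{m+1})$ follows. This proves (a) and (b).

*Step 6: Extra steps.* Let block $i\ge m_0$ be retired. Its nodes $y$ and $y'$ lie in $V$. Each of its other nodes $x$ is within $2\rho^{-2n_i}$ of $V$, and $x-P_Vx\in\mathcal H_{\le i}$ by (9). By (G3) and (7), the absolute residual of $x$ is at most $10^{-3}$. Under the hypothesis of (c), the error is always at least $1/50$. Extra steps can then occur only in the initial block, which spans a space of dimension $N_*+1$. ∎

### Proof of Main Results and Corollaries

*Proof of Theorem 3.2.* By (2) with $a_j=c_{j-1}^{-1/2}$, and by (3), each of the bounds
$$\|X-X^{(N)}\|_\infty\le\sqrt{5\tau}\sum_{j\ge N}\sqrt{c_j},\qquad\|X^{(N)}\|_H^2\le5\tau N$$
holds with probability at least $1-\mathrm e^{-\tau}$. Apply Lemma 5.1 with $u=X^{(N)}$, and then Lemma 5.2. ∎

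*Proof of Theorem 3.1.* We use Lemma A.1 throughout.

(i) Jensen's inequality and $n!\ge(n/\mathrm e)^n$ give
$$\frac1n\sum_{j=1}^n\ln h(4j)=\frac1n\sum_{j=1}^nh(\ln(4j))\ge h(\ln(4n/\mathrm e))=\ln h(4n/\mathrm e).$$
Summing over $0\le j<n$ instead changes the left side by $o(1)$. Hence $\bar c_n\le C/h(4n/\mathrm e)$.

Let $N:=\lceil h(1.4n)\rceil$. For large $n$ and all $j\ge N$, we have $h(4j)\ge j^4h(j)\ge j^4\mathrm e^{1.4n}$. Theorem 3.2 with $\tau=n$ and the Borel–Cantelli lemma show that almost surely, for all large $n$,
$$\mathcal E_n(X)\le C\sqrt n\,\bigg(\sqrt{\frac{h(1.4n)}{h(4n/\mathrm e)}}+(2\mathrm e^{-0.7})^n\bigg).$$
Since $\ln4<1.4<4/\mathrm e$, both terms decay faster than every power of $n$.

(ii) We use the construction with
$$s_m^2:=1/h(n_m/3),\qquad N_m:=\lceil h(n_m)\rceil .$$
These sequences satisfy (5). Moreover, $s_m^2\theta_m^2\ge c\,h(n_m/2)/h(n_m/3)$, which grows faster than every power of $n_m$. Choose $m_0$ so large that $\mu(\mathcal G)\ge1-\mathrm e^{-\tau}$ and $s_m\theta_m\ge1$ for $m\ge m_0$. By Lemma 5.4(b) and (c), every step $n$ of stage $m$ satisfies $n\le Cn_m$. Part (a) now gives the claimed growth.

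It remains to verify Assumption D. We estimate $\Lambda(1/h(x))$ as $x\to\infty$. Its first sum runs over $n_m\le3x$ and is at most $18x+o(x)$. Let $m$ be the largest index in the second sum. Since $4\ln\rho>3/2$, we have $\frac32n_m\le\ln h(x)$, and hence $h(\frac32n_m)\le x$. The second sum is therefore at most
$$2n_mN_m=o\big(h(\tfrac32n_m)\big)=o(x).$$
Thus $\Lambda(1/h(x))\le20x$ for large $x$, and Lemma 5.3 gives $\sigma_n^2\le C/h(n/20)$ for all $n$. Multiplying $X$ by a positive constant achieves $C=1$ and does not change the selected points. ∎

*Proof of Corollary 3.3.* From $\sum_{j<n}j^{1/\alpha}\ge\frac\alpha{\alpha+1}n^{1+1/\alpha}-n$ we obtain $\bar c_n\le C\exp(-\frac{\alpha C_2}{\alpha+1}n^{1/\alpha})$. Let $N:=\lceil(An)^\alpha\rceil$ with $A:=2+4/C_2$. Then
$$2^n\sum_{j\ge N}\sqrt{c_j}\le C\,2^n\exp(-C_2N^{1/\alpha}/4)\le C\mathrm e^{-C_2n/2},$$
and Theorem 3.2 gives the claim. ∎

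*Proof of Theorem 3.4.* (i) Let $\beta:=\gamma/2$. By the theorems of Kolmogorov and Fernique, the $\beta$-Hölder seminorm of $X$ is at most $C\sqrt\tau$ with probability at least $1-\mathrm e^{-\tau}$. By (4), every $u\in H$ has $\beta$-Hölder seminorm at most $C\|u\|_H$.

Choose a grid $\Gamma\subset T$ with $\ln|\Gamma|\le Cn$ such that every point of $T$ is within $4^{-n/\beta}$ of $\Gamma$. There are at most $|\Gamma|^n$ nonempty sets $S\subseteq\Gamma$ with $|S|\le n$. For each of them, $\|I_SX\|_H^2$ is a $\chi^2$-variable with at most $n$ degrees of freedom. By (3) and a union bound, with probability at least $1-\mathrm e^{-\tau}$ all these sets satisfy
$$\|I_SX\|_H^2\le2n+3(\tau+n\ln|\Gamma|)\le C\tau n^2 .$$

Suppose that both events occur. Let $S$ consist of grid points nearest to $t_1,\dots,t_n$, and put $u:=I_SX$. Since $X-u$ vanishes on $S$, we have $|(X-u)(t_i)|\le C\sqrt\tau\,n4^{-n}$. Lemma 5.1 gives
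$$\mathcal E_n(X)\le C\sqrt\tau\,\big(n2^{-n}+\sqrt n\,\Delta_n\big),$$
and Lemma 5.2 completes the proof.

(ii) We use the construction with $s_m:=n_m^{-\alpha/2}$ and $N_m:=n_m$, and with $m_0$ so large that $\mu(\mathcal G)\ge1-\mathrm e^{-\tau}$. Then $\Lambda(\varepsilon)\le C\varepsilon^{-1/\alpha}$, so Assumption D holds after rescaling.

The nodes of block $m\geq m_0$ have norm at most $5s_m$. The path through one of its groups has length at most $2^{n_m}\cdot2s_m\rho^{-2n_m}\le2s_m$. Hence for $t,t'\in T_m$ and $\gamma<\min\{1,\alpha/2\}$,
$$\|\Phi(t)-\Phi(t')\|\le Cs_m\min\{1,m^2n_m|t-t'|\}\le C|t-t'|^\gamma,$$
uniformly in $m$. On the initial block $\Phi$ is Lipschitz continuous. Since $\Phi$ vanishes at the endpoints of every $T_m$, (4) follows.

Finally, $s_m\theta_m=c\,n_m^{(1-\alpha)/2}$. By Lemma 5.4(b), every step $n$ of stage $m$ satisfies $n\ge cn_m$. Together with (a), this proves the lower bound for $\alpha\ge1$. For $\alpha<1$, we enlarge $m_0$ so that (c) applies. Then $n\le Cn_m$, and the lower bound again follows from (a). ∎

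*Proof of Corollary 3.5.* Let $\nu\in(1/2,1]$. Fernique's theorem gives (4) with $\gamma=\nu$. Evaluation at the dyadic points, ordered by level, then gives Assumption D with $c_n=C(n+1)^{-2\nu}$. Apply Theorem 3.4(i) with $\tau=2\ln(n+1)$ and the Borel–Cantelli lemma. For $\nu<1/2$, apply Theorem 3.4(ii) with $2\nu<\alpha<1$ and Kolmogorov's theorem. ∎

*Proof of Proposition 3.6.* Let $t_1,\dots,t_n$ be the points selected for the deterministic function $f$. Put $Y_j:=X_{t_j}+\varepsilon\zeta_j$, where the $\zeta_j$ are independent standard normal variables that are independent of $X$. Let $q$ be the density of $(Y_j)_{j\le n}$ at $(f(t_j))_{j\le n}$. Conditioning on $X$ gives
$$q\ge(2\pi\mathrm e\,\varepsilon^2)^{-n/2}\,\mu(\|X-f\|_\infty\le\varepsilon).$$
By the chain rule, $q$ is also a product of $n$ normal densities, of which the $j$-th is evaluated at distance $\|r_{j-1}^\varepsilon\|_\infty$ from its mean. At distance $r$ from its mean, a normal density of any variance is at most $(2\pi\mathrm e\,r^2)^{-1/2}$. Comparing the two bounds proves the inequality. The probability in it is positive because $f$ lies in the support of $X$. ∎

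## A Appendix

**Lemma A.1.** *The function $h$ is increasing and convex, with $h(x)>x$ and $h(h(x))=\mathrm e^x$. For $x\ge1$ we have $\ln h(x)=h(\ln x)$ and $h(\ln h(x))=x$. For all $b>a>0$ and $p,\beta>0$, as $x\to\infty$,*
$$\frac{h(bx)}{x^p\,h(ax)}\to\infty,\qquad(\ln x)^p=o(\ln h(x)),\qquad\ln h(x)=o(x^\beta).$$

*Proof.* The defining formulas and their derivatives agree at $1/2$ and at $1$. For $u\ge0$,
$$h(h(\mathrm e^u))=\exp(h(h(u))),\qquad h'(\mathrm e^u)=\mathrm e^{h(u)-u}\,h'(u).$$
On $[0,1]$ we have $h\circ h=\exp$, and $h'$ is continuous, nondecreasing and at least $1$. The two identities carry these properties to $[0,\mathrm e]$, then to $[0,\mathrm e^{\mathrm e}]$, and so on. This proves the non-asymptotic claims.

Since $h'\ge\sqrt{\mathrm e}$ on $[1,\infty)$, we have $h(u)-u\to\infty$, and so $h'\to\infty$. This gives $h(u)-2u\to\infty$, and so $h'(x)/x\to\infty$. By convexity, for $ax\geq1$,
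$$\ln h(bx)-\ln h(ax)\ge h'(\ln(ax))\ln(b/a).$$
The right side grows faster than every multiple of $\ln x$, which proves the first limit. In particular, $h$ grows faster than every polynomial. The other two claims now follow from $\ln h(x)=h(\ln x)$ and $h(\ln h(x))=x$. ∎

**Lemma A.2.** *Let $B\subset\mathcal H$ be a finite-dimensional subspace, called the base space, and let $x,b_1,\dots,b_p\in\mathcal H$. Let $e_1,\dots,e_p$ be orthonormal vectors that are orthogonal to $B$, to $x$ and to all $b_i$. Then $V:=B+\operatorname{span}\{e_i+b_i:i\le p\}$ satisfies*
$$|R_V(x)-R_B(x)|\le p\cdot\max_i|R_B(e_i+b_i)|\cdot\max_i\operatorname{dist}(b_i,B)\cdot\operatorname{dist}(x,B).$$

*Proof.* The vectors $a_i:=e_i+b_i-P_Bb_i$ span the orthogonal complement of $B$ in $V$. Their Gram matrix $A$ is the identity plus a positive semidefinite matrix, so $\|A^{-1}\|\le1$. Moreover,
$$R_B(x)-R_V(x)=\sum_{i,j}g(a_i)\,(A^{-1})_{ij}\,\langle a_j,x\rangle .$$
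Here $g(a_i)=R_B(e_i+b_i)$ and $\langle a_j,x\rangle=\langle b_j-P_Bb_j,\,x-P_Bx\rangle$. The Cauchy–Schwarz inequality gives the claim. ∎
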